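\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{con}{Contribution}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\def\bX{\mathbf{X}}
\def\cR{\mathcal{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\def\mscan{\textsc{mscan}}
\def\las{\textsc{las}}

\begin{document}

\title{The Submatrix Scan Statistic Across Scales:\\ A Max-Stable Limit and the Null Law of the Multiscale Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scan statistic over submatrices of a Gaussian matrix as a random function of the submatrix size. We show that, under pure noise, its joint law over a whole range of sizes is uniformly close to that of an explicit max-stable field. For an $N\times N$ matrix, this field changes from independent Gumbel variables to Smith's Gaussian storm process as the side of the submatrix crosses $N^{1/9+o(1)}$. We deduce the limiting null distributions of two size-adaptive statistics, the multiscale scan of Liu and Arias-Castro and the LAS score of Shabalin et al. Both search all $N^2$ sizes, and both are determined by nearly square submatrices at the critical scale. We also answer, up to logarithmic factors and for search frames comparable to the anomaly, the question of when the multiscale criterion is unimodal in the size. This takes a signal that is almost visible entry by entry.
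\end{abstract}

\section{Introduction}

A search for an anomalous submatrix of unknown size has to compare candidates of different sizes. The usual solution is to compute a scan statistic at every size, correct it for the number of candidates, and keep the best size \citep{shabalin,bi,la}. The behavior of such a procedure depends on the joint law of the scan statistics across sizes, which is the subject of this paper.

\subsection{Scanning over sizes}

We observe an $M\times N$ matrix $\bX$ with entries
\begin{equation}\label{model}
X_{ij}=\theta\,1_{\{(i,j)\in I^*\times J^*\}}+Z_{ij},
\end{equation}
where the $Z_{ij}$ are IID standard normal, $|I^*|=m^*$, $|J^*|=n^*$ and $\theta\ge0$. Pure noise means $\theta=0$. For a submatrix $S=I\times J$ of size $(m,n)$, let $T(S)=(mn)^{-1/2}\sum_{(i,j)\in S}X_{ij}$, and let $T_{m,n}$ be the maximum of $T(S)$ at that size. Set
\[
a_{m,n}=\sqrt{2\log\Big[\binom Mm\binom Nn\Big]},\qquad \lambda_{m,n}=\sqrt{a_{m,n}^2+2\log(MN)}.
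\]
The multiscale scan statistic of \citet{la} is
\[
\mscan(\bX)=\max_{m,n}f_\bX(m,n),\qquad f_\bX(m,n)=T_{m,n}-\lambda_{m,n}.
\]
They prove that its maximizer recovers $I^*\times J^*$ once $\theta$ exceeds a constant multiple of the minimax level. They propose to maximize $f_\bX$ by a golden section search, and ask for the conditions under which $f_\bX$ is unimodal. An older criterion of the same kind is the LAS score of \citet{shabalin},
\[
\las(\bX)=\max_{m,n}\Big\{-\log\Big[\binom Mm\binom Nn\bar\Phi(T_{m,n})\Big]\Big\}.
\]
Here $\phi$, $\Phi$ and $\bar\Phi$ are the standard normal density, distribution function and survival function.

First-order asymptotics say little about the null distributions of these statistics or about the shape of $f_\bX$, because the penalty cancels the leading term of $T_{m,n}$ across a wide range of sizes. The relevant quantity is
\[
W_{m,n}=a_{m,n}(T_{m,n}-a_{m,n}).
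\]
For a single small size, the following is known. A Gumbel variable has distribution function $\exp(-e^{-x})$.

\begin{thm}[\citealp{bdn}, Theorem 2.1(a)]
There is $c>0$ such that, under pure noise with $M=N$ and $k\le c\log N/\log\log N$, the variable $W_{k,k}+\log(a_{k,k}\sqrt{2\pi})$ converges in law to a Gumbel variable.
\end{thm}

The sizes that determine $\mscan$ and $\las$ turn out to be polynomial in $N$. There are polynomially many of them, and their scan statistics are dependent.

\begin{con}[The joint law across sizes]
We approximate the field $(W_{m,n})$ by an explicit max-stable field, uniformly over all choices of size-dependent thresholds (Theorem~\ref{thm:main}). For $M=N$, adjacent sizes are asymptotically independent below $N^{1/9}$. Above that scale the field is an upper envelope of paraboloids (Theorem~\ref{thm:local}).
\end{con}

\begin{con}[Null distributions]
For $M=N$, we show that $\mscan$ and $\las$, with no restriction on the sizes scanned, have Gumbel limits under explicit normalizations (Theorem~\ref{thm:null}). On pure noise, the multiscale scan selects a nearly square submatrix with side about $0.95\,N^{1/9}(\log N)^{4/3}$.
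\end{con}

\begin{con}[Unimodality]
Take $M=N$, an anomaly of polynomial size, and a search frame of the same order. We show that the signal needed for $f_\bX$ to be unimodal lies between two powers of $\log N$ (Theorem~\ref{thm:uni}). This is polynomially more than exact recovery requires.
\end{con}

\subsection{More related work}

For intervals and rectangles of contiguous entries, limit laws for scans over all sizes are given by \citet{sv}, \citet{ds}, \citet{kab} and \citet{sa}. These problems involve polynomially many windows. For submatrices, \citet{sn}, \citet{bdn} and \citet{gl} study the largest averages and the algorithms that look for them. \citet{erba} and \citet{stojnic} study the optimum by methods from statistical physics and random duality, and \citet{hk} consider tensors. Recent work on detection includes \citet{kc} and \citet{gm}. We do not know of an earlier limit theorem for the joint law across submatrix sizes.

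The exponent $1/9$ appears in the planted problem, where it separates two obstructions to exact recovery \citep{bis,hwx}. Our treatment of the competitors of a submatrix builds on the decomposition of \citet{bis} into row, column and cross terms. Counting each cluster of exceedances through its highest point is the clumping idea of \citet{aldous}, and comparing a conditioned matrix with an unconditioned one is in the spirit of the coupling approach to Poisson approximation \citep{bhj}. The limit fields are storm processes in the sense of \citet{smith} and \citet{schlather}.

\subsection{Content}

Section~\ref{sec:storm} defines the approximating field. Section~\ref{sec:theory} states and proves the results. Section~\ref{sec:disc} discusses what is left open.

\section{The storm field}\label{sec:storm}

Write $L=\log N$. Fix $C_0\ge2$, and let $N\to\infty$ together with $M$ and a scale $k$ such that
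\begin{equation}\label{assume}
N\le M\le N^{C_0},\qquad L^{21}\le k\le N^{1/3}.
\end{equation}
Put $r=\lceil k^{1/6}\rceil$. The letters $c,C$ denote positive constants that may depend on $C_0$ and may change from line to line. Inequalities are meant for large $N$.

A \emph{line} is a row or a column. Consider a submatrix of size $(m,n)$, write $a=a_{m,n}$, and define
\[
\mu_1=\frac a{\sqrt m},\quad \tau_1=\frac{\mu_1}2+\frac{\log(M/m)}{\mu_1},\qquad
\mu_2=\frac a{\sqrt n},\quad \tau_2=\frac{\mu_2}2+\frac{\log(N/n)}{\mu_2}.
\]
Give each line $\iota$ an independent normal \emph{cost} $\xi_\iota$. Row costs have variance $\mu_1^2$. Their mean is $\mu_1(\mu_1-\tau_1)$ for the $m$ inner rows and $\mu_1\tau_1$ for the $M-m$ outer rows. Column costs are defined in the same way from $(\mu_2,\tau_2)$. We will see that $\xi_\iota$ is what a nearly optimal submatrix loses, on the scale of $W$, when the line $\iota$ is added or removed. The expected number of negative costs is
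\[
D_{m,n}=m\bar\Phi(\mu_1-\tau_1)+(M-m)\bar\Phi(\tau_1)+n\bar\Phi(\mu_2-\tau_2)+(N-n)\bar\Phi(\tau_2),
\]
and we set
\[
\omega_{m,n}=\frac{e^{-D_{m,n}}}{a_{m,n}\sqrt{2\pi}},\qquad
\cR=\big\{(m,n)\in[k/C_0,\,C_0k]^2:\ D_{m,n}\le k^{1/7}\big\}.
\]
For a set $\cA$ of sizes, $\cA^+$ is the set of sizes within $\ell_1$-distance $2r$ of $\cA$.

Now condition all costs to be positive. For $i\ge0$, let $U_{m,n}(i)$ be the sum of the $i$ smallest outer row costs, and $U_{m,n}(-i)$ the sum of the $i$ smallest inner row costs. Define $V_{m,n}$ likewise from the columns. A \emph{storm} with center $(m,n)$ and height $x$ takes the value $x-U_{m,n}(i)-V_{m,n}(j)$ at $(m+i,n+j)$, for $|i|+|j|\le r$. At each center in $\cR^+$, independently, draw heights from a Poisson process with intensity $\omega_{m,n}e^{-x}dx$, and give each storm an independent shape. The storm field is the pointwise maximum of the storms.

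Let $y:\cR\to(-\infty,\infty]$, extended by $+\infty$ outside $\cR$. The probability that the storm field stays below $y$ is $e^{-\Lambda(y)}$, where
\[
\Lambda(y)=\sum_{(m,n)\in\cR^+}\omega_{m,n}\,\E\max_{|i|+|j|\le r}\exp\big\{-U_{m,n}(i)-V_{m,n}(j)-y_{m+i,n+j}\big\}.
\]

We record four elementary facts, valid uniformly on $\cR^+$.
\begin{enumerate}
\item[(F1)] We have $a^2=2m\log(M/k)+2n\log(N/k)+O(k)$. Hence $\mu_1^2\asymp L$ and $1/2\le\tau_1/\mu_1\le1-c$. Also $M\phi(\tau_1)=m\phi(\mu_1-\tau_1)$. The same holds for columns.
\item[(F2)] Let $p_\iota(z)=\P(\xi_\iota\le z)$. Then $\log p_\iota$ is concave. By (F1) and Mills' ratio, its slope on $[-1,1]$ lies in $[c,1]$.
\item[(F3)] A unit change in $m$ or $n$ moves each $\mu$ and $\tau$ by $O(\sqrt L/k)$, and so multiplies $D$ by $1+O(L/k)$. Hence $D\le2k^{1/7}$ on $\cR^+$, and $\omega$ changes by a factor $1+o(1)$ over distances $O(r)$.
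\item[(F4)] By (F1), $D\le kN^{-c}$. A geometric mean with (F3), with weights $1/36$ and $35/36$, gives $D\le2rN^{-c/36}$.
\end{enumerate}

\section{Theoretical properties}\label{sec:theory}

The data are pure noise until Section~\ref{sec:uni}.

\subsection{The joint law across sizes}

\begin{thm}[Max-stable approximation]\label{thm:main}
Under \eqref{assume},
\[
\sup_{y}\Big|\P\big(W_{m,n}\le y_{m,n}\text{ for all }(m,n)\in\cR\big)-e^{-\Lambda(y)}\Big|\to0,
\]
where the supremum is over all functions $y:\cR\to(-\infty,\infty]$.
\end{thm}

\begin{rem}\label{rem:smooth}
Let $\cA\subset\cR$, and suppose that $y$ is defined on $\cA^+$ and varies by $o(1)$ over distances at most $r$. Let $y_\cA$ equal $y$ on $\cA$ and $+\infty$ elsewhere. Since $U$ and $V$ are nonnegative and vanish at zero,
\[
\sum_{\cA}\omega_{m,n}e^{-y_{m,n}}\le\Lambda(y_\cA)\le(1+o(1))\sum_{\cA^+}\omega_{m,n}e^{-y_{m,n}}.
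\]
For slowly varying thresholds, the Bonferroni term of size $(m,n)$ must therefore be multiplied by $e^{-D_{m,n}}$.
\end{rem}

The proof rests on a description of the matrix as seen from one nearly optimal submatrix. For $S$ of size $(m,n)$, let $\ell(S)=a_{m,n}(T(S)-a_{m,n})$. The densities of $\ell(S)$ at $x$, summed over all $S$ of that size, add up to
\begin{equation}\label{dens}
\frac{1}{a\sqrt{2\pi}}\exp\Big(-x-\frac{x^2}{2a^2}\Big).
\end{equation}
Let $S\triangle S'$ be the set of lines belonging to exactly one of $S$ and $S'$, and let $d(S,S')$ be its cardinality. Put
\[
B=2k^{1/7},\qquad \eps=k^{-1/5},
\]
so that $B=o(r)$, $r\eps\to0$ and $r\ge L^3$. Call $S$ \emph{high} if its size is in $\cR^+$ and $\ell(S)\ge-2B$. Call $S'$ \emph{remote} from $S$ if they share at most $r$ lines.

\begin{lem}\label{lem:palm}
Let $S$ have size in $\cR^+$ and let $|x|\le2B$. Conditionally on $\ell(S)=x$, one can construct independent normal costs $(\xi_\iota)$ as in Section~\ref{sec:storm}, and a pure noise matrix $\tilde\bX$ independent of them, so that the following hold with probability at least $1-e^{-cr}$. Here $\tilde\ell$ is computed from $\tilde\bX$.
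\begin{enumerate}
\item[(a)] If $d(S,S')\le r$, then $\big|\ell(S')-x+\sum_{\iota\in S\triangle S'}\xi_\iota\big|\le\eps$.
\item[(b)] Every high $S'$ with $d(S,S')>r$ is remote from $S$.
\item[(c)] Every $S'$ that is high for $\tilde\bX$ is remote from $S$. Moreover, $|\ell(S')-\tilde\ell(S')|\le\eps$ for every remote $S'$ that is high for $\bX$ or for $\tilde\bX$.
\end{enumerate}
\end{lem}

\begin{proof}
We discard a bounded number of events of probability at most $e^{-cr}$.

\emph{Construction.} Let $S=I\times J$ and $e_S=1_I1_J^\top/\sqrt{mn}$. Under the conditional law,
\begin{equation}\label{rep}
\bX=\bX^0+\big(a+x/a-\langle\bX^0,e_S\rangle\big)e_S
\end{equation}
with $\bX^0$ pure noise. We may assume $|\langle\bX^0,e_S\rangle|\le\sqrt r$.

Let $h_i=n^{-1/2}\sum_{j\in J}X_{ij}$. For $i\notin I$, set $\xi_i=\mu_1(\tau_1-h_i)$. For $i\in I$, one auxiliary normal variable lets us write $h_i=T(S)/\sqrt m+g_i-\bar g$, where the $g_i$ are IID standard normal with average $\bar g$. Set $\xi_i=\mu_1(\mu_1+g_i-\tau_1)$. We may assume $|\bar g|\le\sqrt{r/m}$, and then
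\begin{equation}\label{inner}
\mu_1(h_i-\tau_1)=\xi_i+x/m-\mu_1\bar g=\xi_i+O(\sqrt{Lr/k}),\qquad i\in I.
\end{equation}
Treat the columns in the same way. The centered row sums and centered column sums of $S$ are independent, so all the costs are independent and have the required laws.

Let $\Pi$ be the orthogonal projection onto the matrices $u1_J^\top+1_Iv^\top$. Put $\tilde\bX=\bX-\Pi\bX+\Pi\bX'$, with $\bX'$ an independent noise matrix. Both the conditioning and the costs involve $\bX$ only through $\Pi\bX$. Hence $\tilde\bX$ is pure noise and is independent of the costs.

Let $S'$ have size $(m',n')$ and share $s$ rows and $t$ columns with $S$. Write $a'=a_{m',n'}$, $d=d(S,S')$ and $q=st/\sqrt{mnm'n'}$. Let $\eta>0$ be a small constant, as required in Steps 1 and 3. In Steps 1 and 2 we take $(m',n')\in\cR^+$.

\emph{Step 1: $s+t\le\eta k$.} Since $T(S')$ is normal with mean $qT(S)$ and variance at most one,
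\begin{equation}\label{mgf}
\E e^{\ell(S')}\le\exp\big(-a'^2/2+CLst/k\big),\qquad \E e^{\tilde\ell(S')}=\exp(-a'^2/2).
\end{equation}
There are $e^{a'^2/2}$ submatrices of size $(m',n')$. The fraction with overlap $(s,t)$ is at most
\[
\binom ms\Big(\frac{m'}M\Big)^s\binom nt\Big(\frac{n'}N\Big)^t\le(CN^{-1/3})^{s+t}.
\]
Also $st/k\le\eta(s+t)$. For small $\eta$, Markov's inequality bounds the expected number of high $S'$ with $r<s+t\le\eta k$ by $Ck^4e^{2B}N^{-r/4}$. For $\tilde\bX$, the same bound covers all $s+t>r$. This proves the first part of (c).

Suppose $s+t\le r$. Then $\|\Pi e_{S'}\|^2\le s^2/(mm')+t^2/(nn')\le Cr^2/k^2$. The difference
\[
\ell(S')-\tilde\ell(S')=a'\langle\Pi e_{S'},\bX-\tilde\bX\rangle
\]
is normal. Its mean, its variance, and its covariances with $\ell(S')$ and $\tilde\ell(S')$ are all $O(Lr^2/k)=o(\eps)$. Tilting by $e^{\ell(S')}$ or by $e^{\tilde\ell(S')}$, and using \eqref{mgf}, we get
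\[
\P\big(\ell(S')\vee\tilde\ell(S')\ge-2B,\ |\ell(S')-\tilde\ell(S')|>\eps\big)\le C\exp\Big(2B-\frac{a'^2}2-\frac{c\eps^2k}{Lr^2}\Big).
\]
Since $\eps^2k/(Lr^2)\gg r$, a union bound completes the proof of (c).

\emph{Step 2: $s+t\ge\eta k$ and $d\ge\eta k$.} Put $L_1=\log(M/k)$, $L_2=\log(N/k)$ and
\[
\alpha=\frac{st}{m'n'},\qquad \beta=\frac{sL_1+tL_2}{m'L_1+n'L_2},\qquad \beta_0=\frac{(t/n)sL_1+(s/m)tL_2}{m'L_1+n'L_2}\le\beta.
\]
By (F1), the second term of \eqref{rep} contributes $a'(\sqrt{\alpha\beta_0}+o(1))$ to $T(S')$. The entries of $\bX^0$ in $S'\cap S$ contribute $O(\sqrt k)=o(a')$, by a union bound over the $2^{m+n}$ submatrices of $S$. The entries in $S'\setminus S$ contribute a centered normal variable with variance $1-\alpha$. The number of $S'$ with given $(m',n',s,t)$ is at most
\[
2^{m+n}\binom M{m'-s}\binom N{n'-t}\le\exp\big((1-\beta)a'^2/2+Ck\big).
\]
So, with probability at least $1-e^{-k}$, all these $S'$ satisfy
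\[
T(S')/a'\le\sqrt{\alpha\beta_0}+\sqrt{(1-\alpha)(1-\beta)}+o(1).
\]
By the Cauchy--Schwarz inequality the main term is at most one. As $\beta>0$, equality requires $\alpha=\beta=\beta_0$. Now $\beta_0=\beta>0$ forces $(s,t)=(m,n)$. Also $\alpha$ is the product of $s/m'$ and $t/n'$ while $\beta$ is a weighted average of them, so $\alpha=\beta>0$ forces $(s,t)=(m',n')$. Equality thus means $d=0$, which is excluded. The parameters $(m,n,m',n',s,t)/k$ and $L_1/L_2$ range over a compact set, so $T(S')\le(1-c)a'$, with $c$ depending on $\eta$. No such $S'$ is high.

\emph{Step 3: $1\le d\le\eta k$.} Let $\vartheta=a/\sqrt{mn}\asymp\sqrt{L/k}$ and $b=\vartheta\sqrt{m'n'}=a'(1+O(d/k))$. We have the identity
\[
\frac b{a'}\,\ell(S')-\frac{(b-a')^2}2=\vartheta\sum_{(i,j)\in S'}X_{ij}-\frac{\vartheta^2m'n'}2-\frac{a'^2}2,
\]
whose right side equals $x$ at $S'=S$. Write $S'=I'\times J'$, $1_{I'}=1_I+u$ and $1_{J'}=1_J+v$. Then
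\[
(a'^2-a^2)/2=(m'-m)\log(M/m)+(n'-n)\log(N/n)+O(d^2/k).
\]
The right side of the identity is therefore the sum of $x$, the row term $\sum_iu_i\mu_1(h_i-\tau_1)$, the analogous column term, the cross term $\vartheta u^\top\bX v$, and an error $O(Ld^2/k)$. There are at most $(M+N)^d$ pairs $(u,v)$ for each $d$, so we may assume $|u^\top\bX^0v|\le Cd\sqrt{dL+r}$ for all of them. With \eqref{rep} and \eqref{inner}, this gives
\begin{equation}\label{expand}
\big(1+O(d/k)\big)\ell(S')=x-\sum_{\iota\in S\triangle S'}\xi_\iota+O\Big(dL\sqrt{(d+r)/k}\Big),
\end{equation}
with constants that do not depend on $\eta$.

We may assume $\max_\iota|\xi_\iota|\le r$. For $d\le r$, the error in (a) is then $O(Lr^{3/2}k^{-1/2}+r^3/k)=o(\eps)$. This proves (a).

For $d>r$ we bound the costs from below. By (F2) and (F4), for a small constant $c_1$ the expected number of costs below $c_1L$ is at most $D_{m,n}N^{c_1}=o(r)$. By Chernoff's bound, we may assume that there are at most $r/2$ of them. By (F2) again, $p_\iota(-z)\le p_\iota(0)e^{-cz}$ for $z\ge0$. Hence the negative parts satisfy $\E\exp(c_2\sum_\iota\xi_\iota^-)\le e^{CD_{m,n}}$ for some $c_2>0$, and we may assume $\sum_\iota\xi_\iota^-\le r$. Any $d>r$ costs then add up to at least $c_1dL/2-r$. For small $\eta$, \eqref{expand} yields $\ell(S')\le-c\,dL<-2B$. Together with Steps 1 and 2, this proves (b).
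\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G=\max_\cR(W_{m,n}-y_{m,n})$. Unless $y\equiv\infty$, we have $0<\Lambda(y)<\infty$, and $\Lambda(y+u)=e^{-u}\Lambda(y)$ for every constant $u$. So it suffices to show that $G$ has a Gumbel limit along every sequence of functions $y$ with $\Lambda(y)=1$. This normalization implies $y_{m,n}\ge\log\omega_{m,n}\ge-B$ on $\cR$.

Write $y(S)$ for the value of $y$ at the size of $S$. Let $\hat S$ be the almost surely unique maximizer of $\ell-y$. Fix $u\in\mathbb R$, and note that any $S$ with $\ell(S)-y(S)>u$ is high.

\emph{Step 1: counting peaks.} Call $S$ a \emph{peak} if it maximizes $\ell$ over $\{S':d(S,S')\le r\}$. Let $\cE_S$ be the event that $S$ is a peak, $d(S,\hat S)\le r$ and $G>u$. On this event $\ell(S)\ge\ell(\hat S)$, so $S$ is high. Call a high $S$ \emph{bad} if $\ell(S)>2B$ or if property (b) of Lemma~\ref{lem:palm} fails for $S$. By \eqref{dens} and the lemma, the expected number of bad submatrices is at most $Ck^2(e^{-2B}+e^{2B-cr})\to0$.

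The event $\cE_S$ occurs for at most one $S$ that is not bad. Indeed, two such submatrices are within distance $2r$, so they are not remote. By (b) they are within distance $r$. Being peaks, they have the same value of $\ell$, and almost surely they coincide.

Conversely, suppose that $G>u$ and nothing is bad. Let $S$ maximize $\ell$ within distance $r$ of $\hat S$. If $d(S,S')\le r$ and $\ell(S')>\ell(S)$, then $S'$ is high and not remote from $\hat S$. By (b), $d(\hat S,S')\le r$, a contradiction. So $\cE_S$ occurs.

It follows that $1_{\{G>u\}}$ and $\sum_S1_{\cE_S}$ differ by at most the number of bad submatrices. By \eqref{dens} and $B=o(a)$,
\begin{equation}\label{count}
\P(G>u)=\sum_{(m,n)\in\cR^+}\frac{1+o(1)}{a_{m,n}\sqrt{2\pi}}\int_{-2B}^{2B}e^{-x}\,\P(\cE_S\mid\ell(S)=x)\,dx+o(1),
\end{equation}
where $S$ is any submatrix of size $(m,n)$. Only sizes within distance $r$ of a size at which $y$ is finite contribute, here and in $\Lambda(y)$.

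\emph{Step 2: separating a peak from the rest.} Apply Lemma~\ref{lem:palm}. Let $\tilde G$ be the value of $G$ for $\tilde\bX$, and put
\[
Q(\xi)=\max_{S':\,d(S,S')\le r}\Big\{-\sum_{\iota\in S\triangle S'}\xi_\iota-y(S')\Big\}.
\]
Let $G_1$ and $G_2$ be the maxima of $\ell-y$ within and beyond distance $r$ of $S$. Then $\cE_S$ says that $S$ is a peak and $G_1>u\vee G_2$. On the event of the lemma, (a) gives $|G_1-x-Q(\xi)|\le\eps$, while (b) and (c) give $|u\vee G_2-u\vee\tilde G|\le\eps$. By (a), $S$ is a peak if $\min\xi>\eps$, and only if $\min\xi\ge-\eps$. On that event, therefore,
\[
\big\{\min\xi>\eps,\ x+Q(\xi)>(u\vee\tilde G)+2\eps\big\}\subset\cE_S\subset\big\{\min\xi\ge-\eps,\ x+Q(\xi)\ge(u\vee\tilde G)-2\eps\big\}.
\]
The exceptional event contributes at most $Ck^2e^{2B-cr}$ to \eqref{count}.

By (F2) and (F3),
\[
\P(\min\xi>\pm\eps)=\exp\big\{-D_{m,n}(1+O(\eps))+O(D_{m,n}^2/k)\big\}=(1+o(1))e^{-D_{m,n}}.
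\]
A normal law has an increasing hazard rate. So its conditional laws on $(\pm\eps,\infty)$ and on $(0,\infty)$ have quantiles that differ by at most $\eps$. Under the quantile coupling, replacing the condition $\min\xi>\pm\eps$ by $\min\xi>0$ changes $Q$ by at most $r\eps=o(1)$. When all costs are positive,
\[
Q(\xi)=\max_{|i|+|j|\le r}\big\{-U_{m,n}(i)-V_{m,n}(j)-y_{m+i,n+j}\big\}\le B.
\]

We now integrate both bounds over all real $x$, using $\int e^{-x}1_{\{x+Q>z\}}dx=e^{Q-z}$. For the upper bound, enlarging the range is harmless. For the lower bound, $x<-2B$ contributes nothing because $Q\le B$, and $x>2B$ contributes at most $Ck^2e^{-2B}$. Since $\tilde G$ is independent of the costs and is distributed as $G$, we obtain
\[
\P(G>u)=(1+o(1))\,\Lambda(y)\E e^{-(u\vee G)}+o(1).
\]

\emph{Step 3: identifying the limit.} Let $F_N(z)=\P(e^{-G}<z)$. We have shown that $F_N(z)=\int_0^z(1-F_N)+o(1)$ for every $z>0$. By Helly's theorem, every subsequence has a further subsequence converging pointwise. The limit solves $F(z)=\int_0^z(1-F)$, so it equals $1-e^{-z}$. Thus $G$ has a Gumbel limit.
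\end{proof}

\subsection{The transition at $N^{1/9}$}

From now on $M=N$. For an integer $k$, define
\[
\nu=\frac{e^{-3/8}\,k^{9/8}N^{-1/8}}{\sqrt{8\pi\log(N/k)}},\qquad Y(i,j)=W_{k+i,k+j}-\log\omega_{k,k}.
\]

\begin{thm}[Local limits]\label{thm:local}
Let $L^{21}\le k\le N^{1/8}$. Then $D_{k,k}\sim32\nu/3$, and the following hold in the sense of finite-dimensional distributions.
\begin{enumerate}
\item[(a)] If $\nu\to0$, then $Y$ converges to a field of IID Gumbel variables on $\mathbb Z^2$.
\item[(b)] If $\nu\to\nu_0\in(0,\infty)$, then $Y(i,j)$ converges to $\max_l\{x_l-U_l(i-i_l)-V_l(j-j_l)\}$. Here $(i_l,j_l,x_l)$ is a Poisson process with intensity $e^{-x}dx$ at each site of $\mathbb Z^2$, and the $U_l,V_l$ are IID copies of a function $U$. For $i\ge0$, $U(i)$ and $U(-i)$ are the sums of the first $i$ points of independent Poisson processes on $(0,\infty)$ with intensities $\nu_0e^{3z/4}dz$ and $\nu_0e^{z/4}dz$, respectively.
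\item[(c)] If $\nu\to\infty$, then $Y(\lfloor\sqrt\nu\,z\rfloor)-\log\nu$, $z\in\mathbb R^2$, converges to Smith's process $\max_l\{x_l-\|z-z_l\|^2/2\}$, where $(z_l,x_l)$ is a Poisson process with intensity $e^{-x}dz\,dx$.
\end{enumerate}
\end{thm}

\begin{proof}
The inner row costs have total intensity
\[
\frac m{\mu_1}\phi(\mu_1-\tau_1)\exp\Big(\frac{\mu_1-\tau_1}{\mu_1}z-\frac{z^2}{2\mu_1^2}\Big)dz.
\]
By (F1), the outer row costs have the same intensity with $\tau_1/\mu_1$ as the coefficient of $z$, up to a factor $1-m/N$. Moreover,
\begin{equation}\label{exponent}
\frac{(\mu_1-\tau_1)^2}2=\frac{(\mu_1^2-2\log(N/m))^2}{8\mu_1^2}.
\end{equation}
Within distance $O(r)$ of $(k,k)$, Stirling's formula gives $\mu_1^2=4\log(N/k)+4+o(1)$. So \eqref{exponent} equals $(\log(N/k)+3)/8+o(1)$, and $\tau_1/\mu_1\to3/4$. The two intensities are thus $(1+o(1))\nu e^{z/4}$ and $(1+o(1))\nu e^{3z/4}$, locally uniformly in $z$. Integrating over $z<0$ and adding the columns gives $D\sim2\nu(4+4/3)$. As $\nu\le k^{1/8}$, these sizes lie in $\cR$.

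By Theorem~\ref{thm:main} and (F3), it remains to pass to the limit in $\Lambda$ for thresholds that are finite at finitely many sites. Let $R(z)$ count the conditioned costs below $z$ in the relevant group, so that $U(i)=\int_0^\infty(|i|-R(z))_+dz$. The variable $R(z)$ is binomial, with mean at most $C\nu z$ for $z\le1$. Take $z=c\min(1,|i|/\nu)$, with $c$ so small that this mean is at most $|i|/8$. Then
\[
\E e^{-U(i)}\le e^{-|i|z/2}+\P(R(z)>|i|/2)\le2\exp\{-c\min(|i|,i^2/\nu)\}.
\]
The same holds for $V$, which is independent of $U$. This dominates the sum over centers.

In case (a), $U(i)\to\infty$ in probability for $i\ne0$. In case (b), the binomial processes of costs converge to the stated Poisson processes. In case (c), $R(z/\sqrt\nu)/\sqrt\nu\to z$ in probability. Hence $U(i)-i^2/(2\nu)\to0$ in probability whenever $i=O(\sqrt\nu)$. Since $\sqrt\nu=o(r)$, the sum over centers divided by $\nu$ converges to an integral over $\mathbb R^2$. In each case, dominated convergence gives the distribution function of the stated field.
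\end{proof}

\subsection{Null distributions}

Define
\[
k_1=(e^3N)^{1/9}\Big(\frac{\pi L}{16}\Big)^{4/9},\qquad k_2=\Big(\frac{22L}{15}\Big)^{8/9}k_1,\qquad a_*=\Big(\frac{32}9k_2L\Big)^{1/2}.
\]
Let $t_N$ be the unique solution of
\begin{equation}\label{tN}
N^{-2}\sum_{k_2/2\le m,n\le2k_2}\omega_{m,n}\,e^{a_{m,n}t}=1,
\end{equation}
and set
\[
K_N=\frac{16}3\,\Gamma\Big(\frac{16}9\Big)\,\mathrm{Beta}\Big(\frac89,\frac12\Big)\,\frac{k_1^2}L\ \asymp\ N^{2/9}L^{-1/9}.
\]

\begin{thm}[Null laws]\label{thm:null}
Suppose that $\bX$ is pure noise, $M=N$, and all sizes in $[N]^2$ are scanned.
\begin{enumerate}
\item[(a)] The variable $a_*(\mscan(\bX)+t_N)$ converges in law to a Gumbel variable, and $t_N\sim33L/(10a_*)$. The maximizing size satisfies $\hat m/k_2\to1$ and $\hat n/k_2\to1$ in probability.
\item[(b)] The variable $\las(\bX)-\log K_N$ converges in law to a Gumbel variable.
\end{enumerate}
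\end{thm}

\begin{rem}
The multiscale scan statistic is negative with high probability. It has order $N^{-1/18}L^{-1/6}$ and fluctuations of order $N^{-1/18}L^{-7/6}$. For the LAS score, $1-\exp(-K_Ne^{-\las(\bX)})$ is an asymptotically exact p-value. So $K_N$, rather than $N^2$, is the effective number of sizes searched.
\end{rem}

To discard the sizes not covered by Theorem~\ref{thm:main}, we need a bound that holds for all shapes. For $(m,n)\ne(N,N)$, let $h$ be the larger of $\min(m,N-m)$ and $\min(n,N-n)$. Let $w\in[0,1]$ be the ratio of the smaller to the larger of $\log\binom Nm$ and $\log\binom Nn$. Call the size \emph{dense} if $\max(m,n)>N/2$, and put
\[
\Delta_{m,n}=\begin{cases}h(h/N)^{1/16}/L&\text{if $(m,n)$ is dense},\\ (h/k_1)^{9/8}(N/h)^{(1-w)/8}&\text{otherwise}.\end{cases}
\]

\begin{lem}\label{lem:tail}
For all $(m,n)\ne(N,N)$ and all real $y$, with $a=a_{m,n}$,
\[
\P(W_{m,n}>y)\le\min\big\{2e^{-y-c\Delta_{m,n}},\ Ca^{-1}e^{-y-c\Delta_{m,n}}+e^{-a}\big\}.
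\]
If the size is not dense, then also $D_{m,n}\ge c\Delta_{m,n}$.
\end{lem}

\begin{proof}
Fix $S$ of size $(m,n)$. Since $e^{\ell(S)}=e^{-a^2/2}e^{aT(S)-a^2/2}$, symmetry shows that $\E e^{W_{m,n}}$ is the probability that $S$ is optimal at its size when $\bX$ has mean $ae_S$. In that model the standardized column sums over the rows of $S$ are independent, with mean $\mu_2$ for inner columns and $0$ for outer columns. Optimality requires every inner sum to exceed every outer sum. So, for any $\tau$,
\begin{equation}\label{split}
\E e^{W_{m,n}}\le e^{-n\bar\Phi(\mu_2-\tau)}+e^{-(N-n)\bar\Phi(\tau)}.
\end{equation}

By symmetry assume $h=\min(n,N-n)$. First let $n\le N/2$. Put $L'=\log(eN/n)$, $z=w/8$ and $\tau=\sqrt{2(1+z)L'}$. We have $\mu_2^2\le2(1+8z)L'$, and $\sqrt{1+8z}\le\sqrt{1+z}+\sqrt z$ because $z\le1/8$. Hence $\mu_2-\tau\le\sqrt{2zL'}$, and
\begin{equation}\label{both}
\min\{n\bar\Phi(\mu_2-\tau),\,(N-n)\bar\Phi(\tau)\}\ge c\,n(n/N)^{w/8}/\sqrt L.
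\end{equation}
For a size that is not dense, the right side has the order of $\Delta_{m,n}$. The first term in the minimum increases with $\tau$ and the second decreases. So one of them is at least as large at $\tau_2$ as at $\tau$, which gives $D_{m,n}\ge c\Delta_{m,n}$.

If $n>N/2$, then $\mu_2\le C$, and $\tau=0$ in \eqref{split} gives the bound $2e^{-ch}$. If $n\le N/2<m$ and $w\le1/2$, we use \eqref{both}. If $n\le N/2<m$ and $w>1/2$, then $N-m\ge ch/L$, and the row version of \eqref{split} with $\tau=0$ gives $2e^{-ch/L}$. In all cases $\E e^{W_{m,n}}\le2e^{-c\Delta_{m,n}}$, and Markov's inequality gives the first bound.

The function $p(x)=\P(S\text{ is optimal}\mid\ell(S)=x)$ is nondecreasing. In the shifted model $\ell(S)$ is $\mathcal N(0,a^2)$, so $\E e^{W_{m,n}}\ge\bar\Phi(1)p(a)$. The density of $W_{m,n}$ is $p(x)$ times \eqref{dens}. Integrating it over $y<x\le a$, and using $\P(W_{m,n}>a)\le e^{-a}$, gives the second bound.
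\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $\sigma=(L/6)\log(m/n)$. Take $k=k_2$ for (a) and $k=k_1$ for (b). For large constants $A$ and $A'$, put
\[
\cA=\{(m,n):\ k/A\le\max(m,n)\le Ak,\ |\sigma|\le A'\}.
\]
On $\cA^+$ we have $m\sim n$ and $\log(N/m)\sim8L/9$, and Stirling's formula gives
\[
\mu_1^2=4\log(N/m)+4-32\sigma/3+o(1).
\]
The derivative of \eqref{exponent} with respect to $\mu_1^2$ tends to $3/32$. Compared with the square case, the row intensities are thus multiplied by $e^{\sigma+o(1)}$, and the column intensities by $e^{-\sigma+o(1)}$. By the choice of $k_1$,
\begin{equation}\label{cosh}
D_{m,n}\sim(n/k_1)^{9/8}\cosh\sigma\qquad\text{uniformly on }\cA^+.
\end{equation}
In particular $\cA\subset\cR$, with $C_0=2A$. For $m\le n\le\sqrt N$, we have $\log\binom Nn-\log\binom Nm\ge c(n-m)L$ and $\log\binom Nn\le nL$, so that
\begin{equation}\label{Delta}
\Delta_{m,n}\ge(n/k_1)^{9/8}e^{cL(1-m/n)}.
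\end{equation}
The constants in \eqref{Delta} and in Lemma~\ref{lem:tail} do not depend on $A$ or $A'$.

\emph{Part (a).} Let $t=\gamma L/a_*$ with $3\le\gamma\le4$. Then $f_\bX(m,n)\le-t$ if and only if $W_{m,n}\le y_{m,n}$, where $y=a(\lambda-a)-at$. The size $(N,N)$ can be ignored, since $f_\bX(N,N)$ is $\mathcal N(-2\sqrt L,1)$. For every other size $a^2\ge2L$, so $a(\lambda-a)\ge L$. Also $a^2\le4hL$. By Lemma~\ref{lem:tail},
\[
\P(W_{m,n}>y_{m,n})\le2\exp\big(-L+CL\sqrt{h/k_2}-c\Delta_{m,n}\big).
\]
Choose $A$ large. For $h<k_2/A$ this bound is at most $N^{-1/2}$, and there are $N^{2/9+o(1)}$ such sizes. For dense sizes with $h\ge k_2/A$, it is at most $N^{-3}$. The other sizes have $\Delta_{m,n}\ge L(h/k_2)^{9/8}$, so the bound is at most $N^{-3}$ when $h>Ak_2$. By \eqref{Delta}, the same is true when $k_2/A\le h\le Ak_2$ and $|\sigma|>A'$, if $A'$ is large enough given $A$. So with high probability $f_\bX\le-t$ everywhere outside $\cA$.

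On $\cA^+$ we have $y=2L-at+o(1)$, and Remark~\ref{rem:smooth} applies. With $p=n/k_2$, we have $a\sim a_*\sqrt p$, and \eqref{cosh} gives
\[
L^{-1}\log(\omega_{m,n}e^{-y_{m,n}})=-2-\tfrac1{18}+\gamma\sqrt p-\tfrac{22}{15}p^{9/8}\cosh\sigma+o(1).
\]
Every fixed neighborhood of a point $(p,\sigma)$ contains $N^{2/9+o(1)}$ sizes. The terms of \eqref{tN} with $|\sigma|>A'$ are negligible, by \eqref{Delta} and $D\ge c\Delta$. So the left side of \eqref{tN} is $N^{\psi(\gamma)+o(1)}$, where
\[
\psi(\gamma)=-\tfrac{11}6+\max_{1/2\le p\le2}\big(\gamma\sqrt p-\tfrac{22}{15}p^{9/8}\big).
\]
At $\gamma=33/10$, the function being maximized is strictly concave on $(0,\infty)$, is stationary at $p=1$, and has the value $11/6$ there. As $\psi$ is strictly increasing, $a_*t_N/L\to33/10$.

Take $t=t_N-x/a_*$ with $x$ fixed. By strict concavity, for each $\delta>0$ the sizes in $\cA^+$ with $|p-1|>\delta$ contribute $o(1)$ to $\sum\omega e^{-y}$. For the remaining sizes, $a/a_*$ is within $\delta+o(1)$ of one. Comparing with \eqref{tN}, the sums over $\cA$ and over $\cA^+$ both tend to $e^{-x}$. Theorem~\ref{thm:main} gives the Gumbel limit.

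The same theorem, applied to the sizes in $\cA$ with $|p-1|>\delta/2$, shows that
\begin{equation}\label{gap}
a_*\Big(t_N+\max\big\{f_\bX(m,n):\ |m/k_2-1|\vee|n/k_2-1|>\delta\big\}\Big)\to-\infty
\end{equation}
in probability. This proves the claim about $(\hat m,\hat n)$.

\emph{Part (b).} Fix $x$. By the union bound, the score at a given size exceeds $\log K_N+x$ with probability at most $e^{-x}/K_N$. This disposes of $(N,N)$ and of the $O(N^{1/5})$ sizes with $h\le N^{1/10}$. The other sizes have $a\ge N^{1/20}$. By Mills' ratio, an exceedance there means $W_{m,n}>y_{m,n}$, where, uniformly,
\[
y_{m,n}=\log K_N+x-\log(a_{m,n}\sqrt{2\pi})+o(1).
\]
By Lemma~\ref{lem:tail}, this has probability at most $Ce^{-x}K_N^{-1}e^{-c\Delta_{m,n}}+e^{-a}$. Among these sizes, those that are dense or have $h>\sqrt N$ satisfy $\Delta_{m,n}\ge N^c$ and are negligible.

For the rest, take $m\le n$ by symmetry, and set $p=n/k_1$ and $v=L(1-m/n)$. By \eqref{Delta}, the sum of $K_N^{-1}e^{-c\Delta_{m,n}}$ over sizes outside $\cA$ is at most
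\[
C\iint p\exp(-cp^{9/8}e^{cv})\,dp\,dv+o(1),
\]
where the integral is over the $p,v\ge0$ with $p\notin[1/A,A]$ or $v\ge A'$. The integrand is integrable on the whole quadrant, so this is arbitrarily small for large $A$ and $A'$.

On $\cA^+$, Remark~\ref{rem:smooth} applies and $\omega e^{-y}\sim e^{-x}e^{-D}/K_N$. By \eqref{cosh}, the sums of $e^{-D}$ over $\cA$ and over $\cA^+$ are both asymptotic to
\[
\frac{6k_1^2}L\int_{-A'}^{A'}\int_{1/A}^Ap\exp(-p^{9/8}\cosh\sigma)\,dp\,d\sigma.
\]
As $A,A'\to\infty$, the double integral tends to $\frac89\Gamma(\frac{16}9)\int_{\mathbb R}(\cosh\sigma)^{-16/9}d\sigma=\frac89\Gamma(\frac{16}9)\,\mathrm{Beta}(\frac89,\frac12)$. With this value the last display equals $K_N$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Unimodality}\label{sec:uni}

We return to the model \eqref{model}, with $M=N$. Following \citet{la}, consider $f_\bX$ on a frame $[\bar m]\times[\bar n]$, where $m^*\le\bar m\le N/2$ and $n^*\le\bar n\le N/2$. A strict local maximum is a size at which $f_\bX$ is larger than at its eight neighbors.

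\begin{thm}[Unimodality]\label{thm:uni}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $\theta\le L^{-33}$ and $\bar m,\bar n\ge2L^{21}$, the number of strict local maxima of $f_\bX$ in the frame tends to infinity in probability.
\item[(b)] If $\theta\le N^{-1/6-\delta}$ for a fixed $\delta>0$, both coordinates of the maximizer of $f_\bX$ over $[1,2k_2]^2$ are $(1+o_P(1))k_2$.
\item[(c)] If $\theta\ge25\sqrt L\,\bar m\bar n/(m^*n^*)$, then with high probability $f_\bX$ is unimodal on the frame, in the following sense. From every size other than $(m^*,n^*)$, some unit step of one coordinate toward $(m^*,n^*)$ strictly increases $f_\bX$.
\end{enumerate}
\end{thm}

\begin{rem}
Take $m^*=n^*=N^\gamma$ with $0<\gamma<1$, and a frame of the same order. The minimax level for exact recovery is $N^{-\gamma/2+o(1)}$ \citep{bis}. By (a) and (c), unimodality sets in at $\theta=N^{o(1)}$. When $\gamma>1/3$, part (b) shows that the noise keeps its own mode near $(k_2,k_2)$, even for signals that exceed the minimax level by a power of $N$.
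\end{rem}

\begin{proof}
The signal changes $f_\bX(m,n)$ by at most $\theta\sqrt{mn}$. On $[1,2k_2]^2$ this is $o(1/a_*)$ under the assumption of (b). So (b) follows from Theorem~\ref{thm:null}(a) and \eqref{gap}.

For (a), take $k=\lceil L^{21}\rceil$. Then $\nu\to0$, and $a_{k,k}\theta k=O(\theta L^{32})\to0$. At bounded distance from $(k,k)$, we have $a(\lambda-a)=2L+o(1)$ and $a/a_{k,k}=1+O(1/k)$. By Theorem~\ref{thm:local}(a), the field
\[
a_{k,k}f_\bX(k+i,k+j)+2L-\log\omega_{k,k}
\]
converges to IID Gumbel variables. In the limit, the centers of disjoint $3\times3$ blocks are strict local maxima independently, each with probability $1/9$. The number of blocks is arbitrary, so (a) follows.

For (c), put $z=3\sqrt L$. With high probability all $|Z_{ij}|\le z$. Let $S$ be optimal at size $(m,n)$, and let $\bar x$ be its average entry, so that $T_{m,n}=\sqrt{mn}\,\bar x$. Comparing $S$ with a submatrix that has maximal overlap with the anomaly gives $\bar x\ge\theta m^*n^*/(\bar m\bar n)-z\ge22\sqrt L$.

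If $m>m^*$, delete from $S$ a row outside $I^*$. Its sum is at most $nz$, and $m-\sqrt{m(m-1)}\ge1/2$. Hence
\[
T_{m-1,n}-T_{m,n}\ge\sqrt{n/(m-1)}\,(\bar x/2-z)>0.
\]
As $\lambda_{m-1,n}\le\lambda_{m,n}$, this step increases $f_\bX$. The case $n>n^*$ is symmetric.

By symmetry, it remains to consider $m<m^*$ and $n\le n^*$. Then $\theta-z\le\bar x\le\theta+z$, so a fraction at least $1-2z/\theta$ of the columns of $S$ lie in $J^*$. Add an unused row of $I^*$. Its sum is at least $n(\theta-3z)$, and $\sqrt{m(m+1)}-m\le1/2$. Hence
\[
T_{m+1,n}-T_{m,n}\ge\sqrt{\frac n{m+1}}\;\frac{\theta-7z}2\ge2\sqrt{\frac L{2m}}.
\]
On the other hand, $\lambda_{m+1,n}^2-\lambda_{m,n}^2\le2\log(N/m)$ and $\lambda_{m,n}^2\ge2m\log(N/m)$. So $\lambda_{m+1,n}-\lambda_{m,n}\le\sqrt{L/(2m)}$, and this step also increases $f_\bX$.
\end{proof}

\section{Conclusion and discussion}\label{sec:disc}

We described the scan statistic as a random field over submatrix sizes. From this description we obtained the null laws of two size-adaptive statistics, and the signal strength needed for unimodality up to logarithmic factors. Several questions remain.

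\textbf{Larger scales}: Theorem~\ref{thm:main} requires $D_{m,n}\le k^{1/7}$, which lets us neglect the interaction between added rows and added columns. This covers the transition and the sizes that determine $\mscan$ and $\las$. We do not know how far beyond $N^{1/8}$ the Smith limit persists.

\textbf{Rectangular data}: Theorem~\ref{thm:main} allows $M\ne N$, but we carried out the optimization over all sizes only for $M=N$. Balancing the row and column terms of $D_{m,n}$ suggests that the critical scale solves $(\sqrt{\log M}-\sqrt{\log k})(\sqrt{\log N}-\sqrt{\log k})=4\log k$ in general. We have not proved this.

\textbf{Golden section search}: Theorem~\ref{thm:uni} leaves a polylogarithmic gap, and a larger one for frames much bigger than the anomaly. It rules out a guarantee for weak signals that is based on unimodality over the whole frame. The search may still succeed, since it need not visit the spurious modes.

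\textbf{Finite samples}: The critical scale $N^{1/9}$ grows slowly, and we make no claim about the accuracy of these limits for matrices of moderate size.

\end{document}
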